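\documentclass[letterpaper, onecolumn, 10pt, conference]{ieeeconf}
\usepackage{amssymb, amsfonts, mathtools, cite, algpseudocode, algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{\LARGE \bf State and Parameter Estimation for Affine Nonlinear Systems:\\ Accuracy Versus History Stack Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the worst-case memory needed to estimate the state and parameters of an affine nonlinear system from output data that are informative only for a finite time. The model is assumed to be of class $C^r$, $r\geq1$, with bounded Jacobians, bounded input and output, and a state observer that contracts uniformly in the parameter. If the data are informative with a known margin, the developed estimator uses $B$ bits to bring both estimation errors within a constant multiple of $\delta+B^{-r-1/2}(\log B)^{2r+3/2}$, where $\delta\leq1$ is the unknown disturbance level. The observer gains stay fixed, and no matching condition or canonical form is needed. The informativity condition is necessary for an error proportional to the disturbance level. A fixed four-state system shows that no estimator can improve the exponent $r+1/2$. The results concern memory and not computation: the parameter update is a nonconvex minimization.
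\end{abstract}

\section{Introduction}
Physical systems are often controlled using few sensors and a model with uncertain coefficients, and the maneuvers that reveal those coefficients may be brief. An estimator must then remember what it has measured, and its final accuracy depends on what it keeps.

When the parameters are known, contracting observers can be designed from Jacobian bounds or multiplier matrices \cite{Arcak,Acikmese}. When the state is measured, concurrent learning (CL) identifies the parameters under finite excitation by reusing a history stack \cite{Chowdhary,Parikh}.

For simultaneous estimation, finite excitation is known to suffice in structured classes, such as linear and state-affine systems \cite{Katiyar,Ortega}. For more general systems, the supervisory observer of \cite{Chong} reaches any prescribed accuracy under persistent excitation. The discrete-time moving horizon estimator of \cite{Schiller} has an error bound that contracts once per exciting horizon. The batch method of \cite{Yi} is exact under a differential observability condition, but its cost function uses the whole measured signal.

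The closest work is that of Ogri, Bell, and Kamalapurkar \cite{Ogri}, who extend \cite{Kamalapurkar} to affine nonlinear systems. Their Theorem~2 gives ultimate boundedness of the parameter error when a history stack of state estimates has full rank. The bound is proportional to the state estimation error at the time of recording. The same term appears in the recent result of Taghavifar and Delgado Aguilar for one-sided Lipschitz systems \cite[Corollary~1]{Taghavifar}. Neither bound is shown to vanish as the stack grows, and the high-gain argument used in \cite{Ogri} is unavailable when part of the state is unmeasured (Remark~\ref{rem:gain}).

This paper removes that term by storing integrals of the measured signals instead of state estimates. For $C^r$ models with bounded Jacobians, bounded data, and a uniformly contracting observer, three results are proved.
\begin{enumerate}
\item Without any excitation, the parameter estimate explains all past data, including the discarded data, up to a tolerance set by the disturbances and the design parameters (Theorem~\ref{thm:fit}).
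\item If the data are informative with a known margin, then $O(N\log^2N)$ bits give an ultimate bound of order $\delta+N^{-r-1/2}\sqrt{\log N}$ (Theorem~\ref{thm:main}). The excitation may come in separate bursts at unknown times. The exponent does not depend on the number of states or parameters, although the constants do.
\item For one system in the class, every estimator with $B$ bits has a worst-case ultimate error of order at least $B^{-r-1/2}(\log B)^{-2r-1}$ on such data, even without disturbances (Theorem~\ref{thm:lower}). The same holds for deterministic estimators with $B$ real states that depend continuously on the data.
\end{enumerate}
In particular, for $C^1$ models and undisturbed data, accuracy $\varepsilon$ costs $\varepsilon^{-2/3}$ bits in the worst case, up to logarithmic factors.

Several known tools are used. Stored data are replayed by a Chen--Fliess scheme \cite{Grune} with a Monte Carlo correction of the kind that gains half an order for initial value problems \cite{Heinrich,Daun}. The storage cost of iterated integrals is studied for linear controlled equations in \cite{Ferrucci}. Randomness is removed by the merge-and-reduce technique, which goes back to \cite{Bentley}. The fit uses multiple shooting \cite{Bock}, and informativity is defined in the spirit of set-membership estimation \cite{Milanese}. A bank of observers is run as in \cite{Chong}, but here it selects data rather than estimates, so its size does not grow with the accuracy. The lower bounds adapt the index problem of communication complexity \cite{Kremer} and the antipodal argument for nonlinear widths \cite{DeVore}.

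Section~\ref{sec:problem} states the problem. Sections~\ref{sec:state} and~\ref{sec:parameter} develop the two estimators, and Section~\ref{sec:stability} proves the error bounds. Section~\ref{sec:example} gives the example that establishes the lower bound, and Section~\ref{sec:conclusion} closes with open questions.

\section{Problem Formulation}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x,\theta,u)+d,\qquad y=Cx+v,\qquad f(x,\theta,u)\coloneqq Y(x)\theta+f_0(x)+g(x)u,
\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, output $y\in\mathbb R^q$, and unknown parameter $\theta\in\Theta\coloneqq\{\vartheta\in\mathbb R^p:\|\vartheta\|\leq\overline\theta\}$. The system in \cite{Ogri} is the case $d=0$, $v=0$.

The interval $[k-1,k]$ is called window $k$, and $\|\cdot\|_k$ denotes the $L^2$ norm on it. Throughout, $x(0)$ lies in a compact set $\mathcal C$, the input is a Borel function with values in a compact set $\mathcal U$, and $\|y(t)\|\leq\overline y$. The sets $\mathcal C$, $\mathcal U$ and the constants $\overline\theta$, $\overline y$ are known. The disturbances satisfy $\|d\|_k,\|v\|_k\leq\delta$ for all $k$, where $\delta\in[0,1]$ is unknown.

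\begin{assumption}\label{ass:model}
The known functions $Y$, $f_0$, and $g$ are of class $C^r$ on $\mathbb R^n$ for an integer $r\geq1$, and their first derivatives are bounded.
\end{assumption}

The goal is to estimate $x$ and $\theta$ online with a memory that does not grow with time. The errors are $\tilde x\coloneqq x-\hat x$ and $\tilde\theta\coloneqq\theta-\hat\theta$.

Let $T\in\mathbb N\cup\{\infty\}$. A parameter $\vartheta$ \emph{explains the data up to time $T$ at level $\sigma$} if some locally absolutely continuous curve $x'$ with $x'(0)\in\mathcal C$ satisfies
\begin{equation}\label{eq:explain}
\|\dot x'-f(x',\vartheta,u)\|_k\leq\sigma,\qquad\|y-Cx'\|_k\leq\sigma
\end{equation}
on every window $k\leq T$. The infimum of these levels is denoted by $D_T(\vartheta)$. It is nondecreasing in $T$, and $D_T(\theta)\leq\delta$.

\section{State Estimator}\label{sec:state}
The state estimate is generated by
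\begin{equation}\label{eq:observer}
\dot{\hat x}=F(\hat x,\hat\theta,u,y),\qquad\hat x(0)\in\mathcal C,
\end{equation}
where $F$ has the following contraction property.

\begin{assumption}\label{ass:observer}
The map $F$ is $C^1$. There are a symmetric matrix $P\succ0$ and constants $\alpha>0$, $L_y\geq0$, $R_0\in(0,1]$ such that
\begin{equation}\label{eq:contraction}
F(z,\vartheta,u,Cz)=f(z,\vartheta,u),\qquad P\,\partial_zF+(\partial_zF)^{\mathsf T}P\preceq-2\alpha P,\qquad\|\partial_yF\|\leq L_y
\end{equation}
for all $z$, all $y$, all $u\in\mathcal U$, and all $\vartheta\in\Theta^+\coloneqq\{\vartheta:\|\vartheta\|\leq\overline\theta+R_0\}$.
\end{assumption}

\begin{remark}
The observer of \cite[(9)]{Ogri} has the first and third properties in \eqref{eq:contraction}. Its Jacobian is $A-LC+\sum_{i=1}^3K_i(\mathbb I_n-l_iC)$, where each entry of $K_i$ lies between zero and a known bound. The second property is the decay inequality that a multiplier LMI is meant to certify. It is assumed directly here, so any valid certificate can be used. Since this Jacobian is Lipschitz in $\vartheta$, the inequality extends from $\Theta$ to some $\Theta^+$ after halving $\alpha$.

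Suppose the Jacobian bounds hold only on a box whose interior contains a known compact set in which $x$ evolves. Composing the three nonlinear terms with a smooth coordinatewise saturation of slope in $[0,1]$ makes the bounds global without changing $x$. In that case, $f$ denotes the extended model. Continuity of the derivatives is required here, whereas \cite{Ogri} asks only for their existence.
\end{remark}

\begin{remark}\label{rem:gain}
The state error bound in \cite[(51)]{Ogri} is $\kappa_P^{3/2}\overline F/\alpha$, where $\kappa_P$ is the condition number of $P$ and $\overline F$ does not depend on the gains. If $Cz=0$ for some $z\neq0$, the LMI of \cite{Ogri} gives $\alpha z^{\mathsf T}Pz<-z^{\mathsf T}PAz$, and hence $\alpha<\|A\|\sqrt{\kappa_P}$. That bound is therefore at least $\overline F/\|A\|$ for every choice of gains. In this paper, $\alpha$ is fixed and may be small.
\end{remark}

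Assumptions~\ref{ass:model} and~\ref{ass:observer} are in force from here on. The letter $c$ denotes positive constants that depend only on the model, the observer, $r$, $\mathcal C$, $\mathcal U$, $\overline\theta$, and $\overline y$. Its value may change from line to line.

\begin{lemma}\label{lem:observer}
Let $\vartheta(\cdot)$ be measurable with values in $\Theta^+$, and let $z$ solve $\dot z=F(z,\vartheta,u,y)$.
\begin{enumerate}
\item[(a)] Any other solution $z'$ satisfies $\|z'(t)-z(t)\|\leq ce^{-\alpha(t-t_0)}\|z'(t_0)-z(t_0)\|$ for $t\geq t_0$.
\item[(b)] Let $x'$ be absolutely continuous and satisfy \eqref{eq:explain} on each of the windows $k_0+1,\dots,k_1$, with jumps of norm at most $\sigma$ between them. Then
\[
\|x'(t)-z(t)\|\leq c\big(e^{-\alpha(t-k_0)}\|x'(k_0)-z(k_0)\|+\sigma\big),\qquad k_0\leq t<k_1.
\]
\item[(c)] A known closed ball $\mathcal B$ contains $x(t)$ for all $t$, and contains $z(t)$ for all $t$ whenever $z(0)\in\mathcal C$.
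\end{enumerate}
\end{lemma}
\begin{proof}
Write $\|z\|_P=(z^{\mathsf T}Pz)^{1/2}$. Integrating the matrix inequality in \eqref{eq:contraction} along a segment gives
\begin{equation}\label{eq:monotone}
(z'-z)^{\mathsf T}P\big(F(z',\vartheta,u,y)-F(z,\vartheta,u,y)\big)\leq-\alpha\|z'-z\|_P^2,
\end{equation}
which proves (a). The other two properties in \eqref{eq:contraction} give $\|f(x',\vartheta,u)-F(x',\vartheta,u,y)\|\leq L_y\|y-Cx'\|$. Hence, almost everywhere,
\[
\tfrac{\mathrm d}{\mathrm dt}\|x'-z\|_P\leq-\alpha\|x'-z\|_P+c\|\dot x'-f(x',\vartheta,u)\|+c\|y-Cx'\|.
\]
Each window and each jump contributes at most $c\sigma$, and summing a geometric series proves (b). By \eqref{eq:monotone}, $\frac{\mathrm d}{\mathrm dt}\|z\|_P\leq-\alpha\|z\|_P+\|F(0,\vartheta,u,y)\|_P$, and the last term is at most $c$. This bounds $z$. Part (b) with $x'=x$, $\vartheta=\theta$, and $\sigma=1$ then bounds $x$.
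\end{proof}

For constant $\vartheta\in\Theta^+$, let $z(\cdot;\vartheta)$ be the solution that starts at $\hat x(0)$. The \emph{innovation} $\nu_k(\vartheta)$ is the restriction of $y-Cz(\cdot;\vartheta)$ to window $k$, regarded as an element of $L^2$.

\begin{lemma}\label{lem:innovation}
The maps $\nu_k$ are $C^1$ on $\Theta^+$, with $\|\nu_k\|\leq c$ and $\|\partial\nu_k\|\leq c$. There is a nondecreasing function $\omega$ with $\omega(0^+)=0$, independent of $k$ and of the data, such that $\|\partial\nu_k(\vartheta)-\partial\nu_k(\vartheta')\|\leq\omega(\|\vartheta-\vartheta'\|)$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:observer}(c). The sensitivity $Z=\partial_\vartheta z$ solves $\dot Z=(\partial_zF)Z+\partial_\vartheta F$ with $Z(0)=0$. By \eqref{eq:contraction}, the transition matrix of this equation decays like $ce^{-\alpha t}$, so $\|Z\|\leq c$. In particular, $\|z(t;\vartheta)-z(t;\vartheta')\|\leq c\|\vartheta-\vartheta'\|$. With primes denoting evaluation along $z(\cdot;\vartheta')$,
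\[
\tfrac{\mathrm d}{\mathrm dt}(Z-Z')=(\partial_zF)(Z-Z')+(\partial_zF-\partial_zF')Z'+(\partial_\vartheta F-\partial_\vartheta F').
\]
All arguments of $F$ stay in a fixed compact set, on which its derivatives are uniformly continuous. The same bound on the transition matrix now yields $\omega$.
\end{proof}

\section{Parameter Estimator Design}\label{sec:parameter}
The parameter estimator compresses each window into a record from which the model can be replayed for any initial state and any parameter. A selection rule decides which records are kept.

\subsection{Recording a Window}
Let $w=(\xi,\vartheta)\in\mathbb R^{n+p}$ and $u_0\coloneqq1$. The undisturbed model can be written as
\begin{equation}\label{eq:augmented}
\dot w=\sum_{i=0}^mV_i(w)u_i,\qquad V_0=\big(Y(\xi)\vartheta+f_0(\xi),0\big),\qquad V_i=\big(g_i(\xi),0\big)\quad(i\geq1).
\end{equation}
Solutions that start in $\mathcal B\times\Theta$ stay in a fixed ball for one unit of time. Multiply the fields by a smooth compactly supported function that equals one on that ball. This leaves those solutions unchanged, so the $V_i$ are taken to have compact support.

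For words $I$ in the letters $0,\dots,m$, define $V_\emptyset(w)=w$ and $V_{iI}=(\partial V_I)V_i$. The function $V_I$ is bounded and continuous for $1\leq|I|\leq r+1$, and Lipschitz for $|I|\leq r$.

Divide $[0,Nh]$ into $N$ cells with endpoints $t_j=jh$. On the cell $[t_j,t_{j+1}]$, the iterated integrals $S_j=(S_j^I)_{|I|\leq r}$ are generated online by
\begin{equation}\label{eq:signature}
S_j^\emptyset=1,\qquad\dot S_j^{Ii}=S_j^Iu_i,\qquad S_j^{Ii}(t_j)=0.
\end{equation}
Given an instant $\tau_j$ in each cell, set
\begin{align}
\mathcal T_j(w,t)&\coloneqq\sum_{|I|\leq r}V_I(w)S_j^I(t),\nonumber\\
\Lambda_j(w,t)&\coloneqq\sum_{i=0}^mu_i(t)\Big(V_i\big(\mathcal T_j(w,t)\big)-\sum_{|I|\leq r-1}V_{Ii}(w)S_j^I(t)\Big),\nonumber\\
\Psi_j(w)&\coloneqq\mathcal T_j(w,t_{j+1})+h\Lambda_j(w,\tau_j).\label{eq:step}
\end{align}
The maps $\Psi_j$ depend on the input only through $S_j(t_{j+1})$, $S_j(\tau_j)$, and $u(\tau_j)$. The collection of these values, rounded to precision $h^{2r+3}$, is called a \emph{list}. The constant entries $S_j^\emptyset=u_0=1$ are kept exact.

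\begin{lemma}\label{lem:replay}
Let $N\geq2$ and $N^{-2}\leq h\leq N^{-1}$, so that a list occupies at most $cN\log N$ bits. Fix an input. Let $w(\cdot)$ solve \eqref{eq:augmented} from $w_0$, compute $w_{j+1}=\Psi_j(w_j)$ from the list, and put
\[
\mathcal E\coloneqq\sup_{w_0\in\mathbb R^{n+p}}\ \max_{j\leq N}\|w_j-w(t_j)\|.
\]
For every choice of the instants, $\mathcal E\leq cNh^{r+1}$. If the $\tau_j$ are independent and uniform in their cells, then for every $\eta\in(0,1)$,
\[
\mathcal E\leq ch^{r+1}\sqrt{N\log(N/\eta)}\quad\text{with probability at least }1-\eta.
\]
\end{lemma}
\begin{proof}
Before rounding, $\Psi_j-\mathrm{id}$ is $ch$-Lipschitz. Rounding changes each $\Psi_j$ uniformly by at most $ch^{2r+3}$, and hence changes the iterates by at most $cNh^{2r+3}\leq ch^{r+1}$. It therefore suffices to treat exact values.

For $|I|\leq r$, the chain rule gives
\[
V_I(w(t))=V_I(w(t_j))+\sum_{i=0}^m\int_{t_j}^tV_{iI}(w(\tau))u_i(\tau)\,\mathrm d\tau.
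\]
Iterating until the remainders involve words of length $r+1$ shows that, on cell $j$,
\begin{equation}\label{eq:fliess}
\|w(t)-\mathcal T_j(w(t_j),t)\|\leq ch^{r+1},\qquad
\Big\|V_i(w(t))-\sum_{|I|\leq r-1}V_{Ii}(w(t_j))S_j^I(t)\Big\|\leq ch^r.
\end{equation}
Thus $\|\Lambda_j(w(t_j),t)\|\leq ch^r$, and the local error $\ell_j\coloneqq\Psi_j(w(t_j))-w(t_{j+1})$ satisfies $\|\ell_j\|\leq ch^{r+1}$. Summing the error recursion yields
\[
\|w_j-w(t_j)\|\leq ch\sum_{i<j}\|w_i-w(t_i)\|+\Big\|\sum_{i<j}\ell_i\Big\|.
\]
Since $Nh\leq1$, the discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:partial}
\max_{j\leq N}\|w_j-w(t_j)\|\leq c\max_{j\leq N}\Big\|\sum_{i<j}\ell_i\Big\|,
\end{equation}
which proves the first bound.

For the second bound, fix $w_0$. Each $\ell_j$ is a function of $\tau_j$ alone, so the $\ell_j$ are independent. By \eqref{eq:signature}, $\Lambda_j=\sum_iu_iV_i(\mathcal T_j)-\partial_t\mathcal T_j$ almost everywhere. Therefore
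\[
\mathbb E\,\ell_j=\sum_{i=0}^m\int_{t_j}^{t_{j+1}}u_i(t)\Big(V_i\big(\mathcal T_j(w(t_j),t)\big)-V_i(w(t))\Big)\mathrm dt,
\]
and \eqref{eq:fliess} gives $\sum_j\|\mathbb E\,\ell_j\|\leq cNh^{r+2}\leq ch^{r+1}$.

Hoeffding's inequality \cite{Hoeffding} states that a sum of at most $N$ independent centered variables, each bounded in modulus by $b$, exceeds $sb\sqrt N$ in modulus with probability at most $2e^{-s^2/2}$. Apply it to each coordinate of each centered partial sum in \eqref{eq:partial}, for each $w_0$ in an $h^{r+1}$-net of a ball that contains the supports of the $V_i$. There are at most $N^c$ such sums, so the choice $s=c\sqrt{\log(N/\eta)}$ proves the bound on the net. It extends to the ball because $w_j$ and $w(t_j)$ are $c$-Lipschitz in $w_0$. Outside the ball, both equal $w_0$.
\end{proof}

Now take $h=1/N$ and shift the cells to window $k$. For $(\xi,\vartheta)\in\mathcal B\times\Theta$, let $x'$ solve $\dot x'=f(x',\vartheta,u)$ with $x'(k-1)=\xi$, and define
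\[
\Phi_k(\xi,\vartheta)\coloneqq x'(k),\qquad E_k(\xi,\vartheta)\coloneqq\|y-Cx'\|_k.
\]
A \emph{record} of the window consists of a finite description of continuous maps $w_0\mapsto w_j$ that approximate $w_0\mapsto w(t_j)$, together with the matrices
\[
\Gamma_j\coloneqq\int_{t_j}^{t_{j+1}}\phi_j\phi_j^{\mathsf T}\,\mathrm dt,\qquad\phi_j\coloneqq(S_j,y),
\]
rounded to precision $h^{2r+3}$. Since $\mathcal T_j$ is linear in $S_j$, there is a known continuous matrix function $G$ with $y-[C\ \,0]\mathcal T_j(w,t)=G(w)\phi_j(t)$. Given a record and $w_0=(\xi,\vartheta)$, let $\hat\Phi_k(\xi,\vartheta)$ be the first $n$ components of $w_N$, and let
\[
\hat E_k(\xi,\vartheta)\coloneqq\max\Big\{0,\ \sum_{j<N}\operatorname{tr}\big(G(w_j)\Gamma_jG(w_j)^{\mathsf T}\big)\Big\}^{1/2}.
\]
The record is called \emph{$\varepsilon$-accurate} if $\|\hat\Phi_k-\Phi_k\|\leq\varepsilon$ and $|\hat E_k-E_k|\leq\varepsilon$ on $\mathcal B\times\Theta$. Set
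\[
\varepsilon_N\coloneqq N^{-r-1/2}\sqrt{\log N}.
\]

\begin{lemma}\label{lem:record}
Let $N\geq2$ be a power of two. A record of at most $cN\log N$ bits can be formed online in either of two ways.
\begin{enumerate}
\item[(a)] A randomized record is, for fixed data, $cN^{-r-1/2}\sqrt{\log(N/\eta)}$-accurate with probability at least $1-\eta$.
\item[(b)] A deterministic record is always $c\varepsilon_N$-accurate. It uses fixed tables that do not depend on the data, and at most $cN\log^2N$ bits are held while it is formed.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\|w_j-w(t_j)\|\leq\mathcal E\leq c$ for all $j$. By \eqref{eq:fliess}, $\|\mathcal T_j(w_j,t)-w(t)\|\leq c(\mathcal E+h^{r+1})$ on cell $j$. Rounding the $\Gamma_j$ changes $\hat E_k^2$ by at most $cNh^{2r+3}$, and hence changes $\hat E_k$ by at most $ch^{r+1}$. By the triangle inequality in $L^2$, the record is $c(\mathcal E+h^{r+1})$-accurate. Part (a) follows by storing the list of Lemma~\ref{lem:replay}. For part (b), it remains to achieve $\mathcal E\leq c\varepsilon_N$ deterministically.

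Let $s_i=2^i/N$ for $0\leq i\leq\log_2N$. Define the distance between two inputs on $[0,s_i]$ as the supremum of the distance between the corresponding solutions of \eqref{eq:augmented}, over all common initial points and all multiples of $1/N$ in $[0,s_i]$. These times are among the cell endpoints when Lemma~\ref{lem:replay} is applied with step $s_i/N$.

For $i\geq1$, that lemma with $\eta=1/2$ shows that every input on $[0,s_i]$ has a list with error at most $cs_i^{r+1}\varepsilon_N$. For each list that is this accurate for some input, select one such input. The selected inputs form a codebook $\mathcal A_i$ with at most $2^{cN\log N}$ elements. Every input lies within distance $cs_i^2\varepsilon_N$ of a codeword.

For $i=0$, take $\tau_j=t_j$ and select one input for each list that occurs. The list, and hence the codeword, is obtained online from \eqref{eq:signature}. By the first bound in Lemma~\ref{lem:replay}, this codeword lies within distance $cN^{-2r-1}$ of the actual input.

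During the window, replace the input on each elapsed interval of length $1/N$ by its codeword of level $0$. Whenever two codewords of the same level $i$ are held, they cover adjacent intervals. Replace their concatenation by a nearest element of $\mathcal A_{i+1}$. At most $2+\log_2N$ codewords are held at any time, and one codeword remains at the end. Store its index, and let $w_j$ be the solution of \eqref{eq:augmented} at $t_j$ under that codeword.

The flow is $c$-Lipschitz in the initial point, uniformly in the input. A replacement therefore changes the solution at every $t_j$ by at most $c$ times the distance between the exchanged inputs. Exactly $1/s_i$ replacements produce a codeword of level $i$, so
\[
\mathcal E\leq cN\cdot N^{-2r-1}+c\sum_{i=1}^{\log_2N}s_i\,\varepsilon_N\leq c\varepsilon_N,
\]
where $2r\geq r+1$ and $\sum_is_i\leq2$ were used.
\end{proof}

\subsection{History Stack and Update Law}
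The design parameters are a radius $R\in(0,R_0]$ and a power of two $N\geq\max\{2,1/R\}$. Put $H\coloneqq\lceil(r+1)\alpha^{-1}\log N\rceil$, so that
\begin{equation}\label{eq:horizon}
e^{-\alpha H}\leq N^{-r-1}\leq\min\{\varepsilon_N,R^2\}.
\end{equation}
Fix an $R^2$-net $\mathcal N\subset\Theta^+$ of $\Theta^+$ with at most $cR^{-2p}$ points. For each $a\in\mathcal N$, a copy $z_a$ of the observer is run from $\hat x(0)$ with the constant parameter $a$.

A transient stack $\mathcal G$ holds the records of the last $H$ windows. The main stack has a permanent slot $\mathcal H_*$ for windows $1,\dots,H$ and one slot $\mathcal H_a$ for each $a\in\mathcal N$. The slot $\mathcal H_a$ holds $H$ consecutive windows, the last of which, denoted by $k_a$, nearly maximizes the innovation of $z_a$. The indices $k_a$ are used only in the analysis.

The cost of a slot that ends with window $l$ is
\begin{equation}\label{eq:cost}
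\min_{\xi_{l-H},\dots,\xi_l\in\mathcal B}\ \ \max_{l-H<i\leq l}\ \max\Big\{\hat E_i(\xi_{i-1},\vartheta),\ \|\xi_i-\hat\Phi_i(\xi_{i-1},\vartheta)\|\Big\},
\end{equation}
with the additional constraint $\xi_0\in\mathcal C$ for $\mathcal H_*$. Let $J(\vartheta)$ be the largest cost over the slots of the main stack. The update law is
\begin{equation}\label{eq:update}
\hat\theta\in\operatorname*{argmin}_{\vartheta\in\Theta}J(\vartheta),
\end{equation}
with ties broken by a fixed rule. The minima exist by continuity and compactness. Algorithm~\ref{alg:stack} collects the steps.

\begin{algorithm}
\caption{History stack observer with data replay. Between integer times, $\hat\theta$ is constant, the observers $\hat x$ and $z_a$ are integrated, and the current record is formed. Rounding below is to precision $N^{-r-1}$.}\label{alg:stack}
\begin{algorithmic}[1]
\State $\hat\theta\gets0$
\For{each time $k=1,2,\dots$}
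\State add the record of window $k$ to $\mathcal G$ and keep the last $H$ records
\State if $k=H$, set $\mathcal H_*\gets\mathcal G$
\For{each $a\in\mathcal N$}
\State $\lambda\gets$ the rounded value of $\|y-Cz_a\|_k$
\If{$k=H$, or $k>H$ and $\lambda>\lambda_a+R^2$}
\State $\mathcal H_a\gets\mathcal G$ and $\lambda_a\gets\lambda$
\EndIf
\EndFor
\State if the main stack has changed, update $\hat\theta$ by \eqref{eq:update}
\State round $\hat x$ and every $z_a$
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:observer}(a), the accumulated rounding moves each observer by at most $cN^{-r-1}$. By \eqref{eq:horizon}, the score $\lambda$ is then within $cR^2$ of $\|\nu_k(a)\|$. Consequently, after the update at any time $k\geq H$,
\begin{equation}\label{eq:invariant}
\|\nu_i(a)\|\leq\|\nu_{k_a}(a)\|+cR^2\qquad\text{for all }a\in\mathcal N\text{ and }H\leq i\leq k.
\end{equation}
The scores are bounded, so each slot changes at most $cR^{-2}$ times. Hence $\hat\theta(t)$ equals a constant $\hat\theta_\infty$ for all large $t$. There are at most $cR^{-2p}$ slots of $H$ records each, so the estimator carries at most
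\begin{equation}\label{eq:memory}
cR^{-2p}N\log^2N
\end{equation}
bits from one window to the next.

The next lemma extends \eqref{eq:invariant} from the net to all of $\Theta$. The loss due to the net is proportional to the distance from $\theta$, which is why the net need not be refined as $N$ grows.

\begin{lemma}\label{lem:selection}
Let $b\coloneqq\sup_{i\geq H}\|\nu_i(\theta)\|$. After the update at time $k\geq H$, for all $\vartheta\in\Theta$ and $H\leq i\leq k$,
\[
\|\nu_i(\vartheta)\|\leq\max_{a\in\mathcal N}\|\nu_{k_a}(\vartheta)\|+2b+\big(4\omega(R)+cR\big)\|\vartheta-\theta\|.
\]
\end{lemma}
\begin{proof}
For $\vartheta'\in\Theta^+$, let $a$ be a nearest point of $\mathcal N$. Lemma~\ref{lem:innovation} and \eqref{eq:invariant} give
\begin{equation}\label{eq:net}
\|\nu_i(\vartheta')\|\leq\|\nu_{k_a}(\vartheta')\|+cR^2.
\end{equation}
Put $s=\|\vartheta-\theta\|$. The case $s=0$ is immediate. If $s\geq R$, take $\vartheta'=\vartheta$ and use $R^2\leq Rs$.

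If $0<s<R$, take $\vartheta'=\theta+(R/s)(\vartheta-\theta)$, which lies in $\Theta^+$. Expand $\nu_l$ to first order about $\theta$, at both $\vartheta$ and $\vartheta'$. The linear terms cancel in the following difference, so for every $l\geq H$,
\[
\Big\|\nu_l(\vartheta)-\frac sR\,\nu_l(\vartheta')\Big\|\leq\Big(1-\frac sR\Big)\|\nu_l(\theta)\|+2\omega(R)s\leq b+2\omega(R)s.
\]
Multiply \eqref{eq:net} by $s/R$ and apply this estimate with $l=i$ and with $l=k_a$.
\end{proof}

\section{Stability Analysis}\label{sec:stability}
The analysis first bounds how well $\hat\theta$ explains the data, and then converts that bound into an estimation error. Both theorems hold in either of the following settings.
\begin{enumerate}
\item[(D)] Deterministic records are used, and $\varepsilon\coloneqq\varepsilon_N$. The conclusions hold for all signals that meet the bounds of Section~\ref{sec:problem}, including those generated by feedback.
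\item[(R)] Randomized records are used, the data do not depend on the instants $\tau_j$, and $\varepsilon\coloneqq N^{-r-1/2}\sqrt{\log(N/\eta)}$. The conclusions hold for all times simultaneously with probability at least $1-\eta$.
\end{enumerate}

\begin{theorem}\label{thm:fit}
Let Assumptions~\ref{ass:model} and~\ref{ass:observer} hold, and run Algorithm~\ref{alg:stack} in setting (D) or (R). There is a function $\zeta(R)=c(\omega(R)+R)$, which tends to zero with $R$, such that for every integer $k\geq H$,
\begin{equation}\label{eq:fit}
D_k(\hat\theta(k))\leq c(\delta+\varepsilon)+\zeta(R)\|\tilde\theta(k)\|.
\end{equation}
The same inequality holds for $k=\infty$, with $\hat\theta(\infty)\coloneqq\hat\theta_\infty$. Moreover, for every integer $k\geq0$ and all $t\geq k$,
\begin{equation}\label{eq:stateerror}
\|\tilde x(t)\|\leq c\Big(e^{-\alpha(t-k)}+\delta+\varepsilon+\sup_{\tau\geq k}\|\tilde\theta(\tau)\|\Big).
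\end{equation}
\end{theorem}
\begin{proof}
In setting (D), every record is $c\varepsilon$-accurate. In setting (R), the selection rule depends only on $(u,y)$, so the set of windows that ever enter the main stack is not random. It has at most $cHR^{-2p-2}\leq N^c$ elements. By Lemma~\ref{lem:record}(a) and a union bound, all of their records are $c\varepsilon$-accurate with probability at least $1-\eta$. The rest of the proof is carried out on this event. Write $\sigma=\delta+\varepsilon$, $\vartheta=\hat\theta(k)$, and $s=\|\vartheta-\theta\|$.

\emph{Stored windows.} By Gr\"onwall's inequality, the undisturbed solution with parameter $\theta$ that starts at $x(i-1)$ stays within $c\delta$ of $x$ on window $i$. The choice $\xi_i=x(i)$ in \eqref{eq:cost} thus shows that
\[
J(\vartheta)\leq J(\theta)\leq c\sigma.
\]
For each slot, take minimizing points $\xi_i$ in \eqref{eq:cost} for $\vartheta$. Define a curve $x'$ by solving $\dot x'=f(x',\vartheta,u)$ on window $i$ from $\xi_{i-1}$. Since the records are accurate, the jumps of $x'$ and the norms $\|y-Cx'\|_i$ are at most $c\sigma$. At the start of the slot, both $x'$ and $z(\cdot;\vartheta)$ lie in $\mathcal B$. Lemma~\ref{lem:observer}(b) and \eqref{eq:horizon}, applied on the last window of the slot, give
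\[
\|\nu_{k_a}(\vartheta)\|\leq c(\sigma+e^{-\alpha H})\leq c\sigma\qquad\text{for all }a\in\mathcal N.
\]

\emph{Discarded windows.} Lemma~\ref{lem:observer}(b) with $x'=x$ gives $b\leq c(\delta+e^{-\alpha H})\leq c\sigma$. By Lemma~\ref{lem:selection},
\begin{equation}\label{eq:allwindows}
\|\nu_i(\vartheta)\|\leq c\sigma+\big(4\omega(R)+cR\big)s,\qquad H\leq i\leq k.
\end{equation}

\emph{An explaining curve.} Let $\xi_0\in\mathcal C$ be the first minimizing point for $\mathcal H_*$, and let $z'$ solve $\dot z'=F(z',\vartheta,u,y)$ with $z'(0)=\xi_0$. The curve built from $\mathcal H_*$ starts at the same point, so Lemma~\ref{lem:observer}(b) gives $\|y-Cz'\|_i\leq c\sigma$ for $i\leq H$. For $t\geq H$, Lemma~\ref{lem:observer}(a) gives $\|z'(t)-z(t;\vartheta)\|\leq ce^{-\alpha H}\leq c\sigma$. Together with \eqref{eq:allwindows}, this shows that
\[
\|y-Cz'\|_i\leq c\sigma+\big(4\omega(R)+cR\big)s,\qquad1\leq i\leq k.
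\]
By \eqref{eq:contraction}, $\|\dot z'-f(z',\vartheta,u)\|_i\leq L_y\|y-Cz'\|_i$. Using $z'$ in \eqref{eq:explain} proves \eqref{eq:fit}. Once the main stack has stopped changing, the same curve $z'$ serves for every $k$, which proves the case $k=\infty$.

\emph{State error.} Since $\dot x-f(x,\hat\theta,u)=d+Y(x)\tilde\theta$ and $x(t)\in\mathcal B$, Lemma~\ref{lem:observer}(b) applies with $x'=x$ and the time-varying parameter $\hat\theta$. Adding the rounding error $cN^{-r-1}\leq c\varepsilon$ gives \eqref{eq:stateerror}.
\end{proof}

Because $\hat\theta\in\Theta$, inequality \eqref{eq:stateerror} already gives ultimate boundedness of both errors, with no rank or purging condition. Small errors require informative data, and the rank condition of \cite{Ogri} cannot serve this purpose. For instance, the system $\dot x_1=-x_1$, $\dot x_2=-x_2+\theta$, $y=x_1$ is contracting and has a constant regressor of full column rank, yet its output does not depend on $\theta$. The following condition is used instead.

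\begin{definition}\label{def:informative}
Let $\mu\in(0,1]$ and $T\in\mathbb N\cup\{\infty\}$. The data are \emph{$(\mu,T)$-informative} if
\begin{equation}\label{eq:informative}
D_T(\vartheta)+\delta\geq\mu\|\vartheta-\theta\|\qquad\text{for all }\vartheta\in\Theta.
\end{equation}
\end{definition}

\begin{remark}\label{rem:necessary}
The condition is necessary for an error proportional to the disturbance level. Suppose that an estimate lies within $\gamma\sigma$ of every $\vartheta\in\Theta$ that explains the data up to time $T$ at a level $\sigma\leq1$. If $D_T(\vartheta)<1$, the triangle inequality gives $\|\vartheta-\theta\|\leq\gamma(D_T(\vartheta)+\delta)$. Otherwise, $\|\vartheta-\theta\|\leq2\overline\theta D_T(\vartheta)$. Hence \eqref{eq:informative} holds with $\mu=1/\max\{1,\gamma,2\overline\theta\}$. For $T=\infty$, the same argument applies to ultimate bounds.
\end{remark}

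\begin{remark}
Let $\delta=0$ and $T<\infty$, and consider the map from the initial state and the parameter to the output in $L^2[0,T]$. Suppose that, on $\mathcal C\times\Theta$, it takes the value $y$ only at $(x(0),\theta)$, and that its derivative there is injective. By compactness, the output error is at least a constant times the distance from $(x(0),\theta)$. By Gr\"onwall's inequality, an explanation at level $\sigma$ yields a pair with output error $O(\sigma)$. Thus \eqref{eq:informative} holds for some $\mu>0$. For $C=\mathbb I_n$, both hypotheses follow from the usual finite excitation condition $\int_0^TY(x)^{\mathsf T}Y(x)\,\mathrm dt\succ0$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:observer} hold, and run Algorithm~\ref{alg:stack} in setting (D) or (R).
\begin{enumerate}
\item[(a)] Suppose that the data are $(\mu,T)$-informative and that $\zeta(R)\leq\mu/2$. If $T<\infty$, then for all $t\geq T_0\coloneqq\max\{T,H\}$,
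\begin{equation}\label{eq:main}
\|\tilde\theta(t)\|\leq\frac c\mu(\delta+\varepsilon),\qquad
\|\tilde x(t)\|\leq ce^{-\alpha(t-T_0)}+\frac c\mu(\delta+\varepsilon).
\end{equation}
If $T=\infty$, both errors have the ultimate bound $c(\delta+\varepsilon)/\mu$. The memory is bounded by \eqref{eq:memory}, and the choice of $R$ does not depend on $N$, $T$, or $\delta$.
\item[(b)] In setting (D), fix any data with $\delta=0$. Let $\Theta^*\subset\Theta$ be the set of parameters for which an undisturbed solution starting in $\mathcal C$ reproduces $y$ on $[0,\infty)$. Then the distance from $\hat\theta_\infty$ to $\Theta^*$ tends to zero as $R\to0$ with $N\geq1/R$. If $\Theta^*=\{\theta\}$, the ultimate bounds of both errors tend to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
For an integer $k\geq T_0$, inequalities \eqref{eq:informative} and \eqref{eq:fit} give
\[
\mu\|\tilde\theta(k)\|\leq D_k(\hat\theta(k))+\delta\leq c(\delta+\varepsilon)+\frac\mu2\|\tilde\theta(k)\|.
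\]
Since $\hat\theta$ is constant on $[k,k+1)$, the first bound in \eqref{eq:main} follows. The second follows from \eqref{eq:stateerror}. For $T=\infty$, apply the same argument to $\hat\theta_\infty$.

For (b), inequality \eqref{eq:fit} gives $D_\infty(\hat\theta_\infty)\leq c\varepsilon_N+2\overline\theta\zeta(R)\to0$. Along any sequence of designs with $R\to0$, choose explaining curves whose levels tend to zero. Pass to a subsequence along which $\hat\theta_\infty\to\vartheta$ and the initial points of the curves converge in $\mathcal C$. By Gr\"onwall's inequality, the curves converge uniformly on bounded intervals to an undisturbed solution with parameter $\vartheta$. Its output equals $y$, so $\vartheta\in\Theta^*$. This proves the first claim, and \eqref{eq:stateerror} gives the second.
\end{proof}

\section{Example}\label{sec:example}
This section presents an analytical example in which the rate in Theorem~\ref{thm:main} cannot be improved beyond logarithmic factors. A first burst of excitation reveals a curve on which $\theta$ lies. A later burst reveals the position along that curve. In between, the estimator has to remember the curve.

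\subsection{Four State Dynamical System}
Fix $r\geq1$ and a smooth function $\beta$ supported in $(0,1)$ with $\int\beta=1$ and $\beta(1/2)=1$. For $j\geq1$, let $M_j=2^j$ and $h_j=1/(2j^2M_j)$. Let $Q_j$ be a normalized Hadamard matrix of order $M_j$, that is, an orthogonal matrix with entries $\pm M_j^{-1/2}$.

Since $\sum_jM_jh_j<1$, the interval $[0,1]$ contains a family of disjoint intervals with $M_j$ members of length $h_j$ for every $j$. Denote their midpoints by $a_{j,i}$, and define
\[
\kappa(a,\tau)\coloneqq\sum_{j\geq1}\frac{h_j^r}{j}\sum_{i,l=1}^{M_j}\sqrt{M_j}\,(Q_j)_{il}\,
\beta\Big(\frac{a-a_{j,i}}{h_j}+\frac12\Big)\,\beta(M_j\tau-l+1).
\]
The summands have disjoint supports. Those with index $j$ have all derivatives of order at most $r$ bounded by $c/j$. The series therefore converges in $C^r$, and $\kappa$ is supported in $[0,1]^2$.

The map $(a,t)\mapsto(a(1-e^{-t}),1-e^{-t})$ is a diffeomorphism from $\mathbb R\times(0,\infty)$ onto $\mathbb R\times(0,1)$. Hence the identities
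\[
\varphi(1-e^{-t})=e^{-t}\beta(t-1),\qquad\psi\big(a(1-e^{-t}),1-e^{-t}\big)=e^{-t}\kappa(a,t-1)
\]
define, after extension by zero, compactly supported $C^r$ functions $\varphi$ and $\psi$. Consider the system
\begin{equation}\label{eq:example}
\begin{aligned}
\dot x_1&=-x_1+\theta_1,&\qquad\dot x_3&=-x_3+\varphi(x_2)\theta_2-\psi(x_1,x_2)u_1,\\
\dot x_2&=-x_2+1,&\dot x_4&=-x_4+x_3u_2+x_1u_3,\qquad y=x_4,
\end{aligned}
\end{equation}
with $\mathcal C=\{0\}$, $\mathcal U=[-1,1]^3$, $\overline\theta=2$, and $\overline y=1$. It has the form \eqref{eq:plant} and satisfies Assumption~\ref{ass:model}. Its Jacobian is $-\mathbb I_4$ plus a bounded strictly lower triangular matrix. Assumption~\ref{ass:observer} thus holds with $F=f$, $\alpha=1/2$, $R_0=1$, and $P=\operatorname{diag}(1,\varsigma,\varsigma^2,\varsigma^3)$ for small $\varsigma>0$.

Fix an integer $T\geq4$. An \emph{experiment} is specified by $j\geq1$, a vector $s\in[-1,1]^{M_j}$, and an index $i\leq M_j$. There are no disturbances. The inputs are
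\[
u_1=s_l\text{ on }\Big[1+\tfrac{l-1}{M_j},\,1+\tfrac l{M_j}\Big),\qquad u_2=1\text{ on }[2,3),\qquad u_3=1\text{ on }[T-1,T),
\]
and they vanish elsewhere. With $\gamma(a)\coloneqq\int_0^1\kappa(a,\tau)u_1(1+\tau)\,\mathrm d\tau$, the true parameter is
\begin{equation}\label{eq:truth}
\theta_1=a_{j,i},\qquad\theta_2=\gamma(a_{j,i})=\rho_j(Q_js)_i,\qquad\rho_j\coloneqq2^{-r}M_j^{-r-1/2}j^{-2r-1}.
\end{equation}
Both components have modulus at most one, so $\theta\in\Theta$.

\begin{lemma}\label{lem:example}
In every experiment, $|y|\leq1$, the data before time $T-1$ depend only on $(j,s)$, and the data from time $T-1$ on depend only on $(j,i)$. There is $\mu_0>0$, depending only on the system \eqref{eq:example}, such that every experiment is $(\mu_0,T)$-informative.
\end{lemma}
\begin{proof}
For $\vartheta\in\Theta$, put $\Delta=\vartheta_2-\gamma(\vartheta_1)$. The undisturbed solution from the origin has $x_2=1-e^{-t}$ and $x_1=\vartheta_1x_2$, and hence $x_3=e^{-t}\Delta$ for $t\geq2$. Its output $y^\vartheta$ is zero on $[0,2]$ and equals $(t-2)e^{-t}\Delta$ on $[2,3]$. For $t\geq3$,
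\[
y^\vartheta(t)=e^{-t}\Delta+\vartheta_1\chi(t),\qquad\chi(t)\coloneqq\int_0^te^{\tau-t}(1-e^{-\tau})u_3(\tau)\,\mathrm d\tau.
\]
For $\vartheta=\theta$ one has $\Delta=0$, so $y=\theta_1\chi$. This proves the first assertion.

Suppose that $\vartheta$ explains the data up to time $T$ at level $\sigma$. Lemma~\ref{lem:observer}(b) with $F=f$ gives $\|y^\vartheta-y\|_k\leq c\sigma$ for all $k\leq T$. Window $3$ yields $|\Delta|\leq c\sigma$. On window $T$ one has $\chi(t)\geq(t-T+1)/3$, so $|\vartheta_1-\theta_1|\leq c\sigma$. Finally, $\gamma$ is Lipschitz with constant $\sup|\partial_a\kappa|$, so
\[
|\vartheta_2-\theta_2|\leq|\Delta|+|\gamma(\vartheta_1)-\gamma(\theta_1)|\leq c\sigma.
\]
Taking the infimum over $\sigma$ gives \eqref{eq:informative}.
\end{proof}

\subsection{Results and Discussion}
In the following theorem, an estimator is any measurable rule of the following kind. At time $T-1$ it holds a memory $\mathsf m$, which is a function of the earlier data. Its later estimates depend only on $\mathsf m$ and the later data. It may know the system, $j$, and $T$, and it may use unlimited computation and fixed tables. A randomized estimator may also use, at no cost in memory, a seed that is independent of the experiment.

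\begin{theorem}\label{thm:lower}
For the system \eqref{eq:example}, there is $c_0>0$ with the following property. Let $B\geq2$ and $T\geq4$ be integers, and suppose that either
\begin{enumerate}
\item[(a)] the memory takes at most $2^B$ values, or
\item[(b)] the estimator is deterministic, and $\mathsf m\in\mathbb R^B$ is continuous in the earlier data with respect to the supremum norm.
\end{enumerate}
Then there is an undisturbed, $(\mu_0,T)$-informative experiment in which
\begin{equation}\label{eq:lower}
\limsup_{t\to\infty}\|\tilde\theta(t)\|\geq c_0B^{-r-1/2}(\log B)^{-2r-1}.
\end{equation}
For a randomized estimator in case (a), this holds with probability at least $3/8$.
\end{theorem}
\begin{proof}
Choose $j$ so that $M\coloneqq M_j$ satisfies $2B\leq M<4B$, and write $Q=Q_j$. By \eqref{eq:truth}, it suffices to find an ultimate error of at least $\rho_j/144$. By Lemma~\ref{lem:example}, for a fixed seed the memory is a function $\mathsf m(s)$, and the later estimates are determined by $\mathsf m(s)$ and $i$.

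(a) Fix the seed, and let $q_i(\mathsf m)\coloneqq\rho_j^{-1}\limsup_{t\to\infty}\hat\theta_2(t)$. Call the index $i$ good for $s$ if $|q_i(\mathsf m(s))-(Qs)_i|\leq1/144$. If $i$ is not good, the ultimate error in the experiment $(j,s,i)$ exceeds $\rho_j/144$.

Draw $s$ uniformly from $[-1,1]^M$. Its density is at most $(\sqrt{2\pi e}/2)^M\leq2.1^M$ times the standard Gaussian density. Under the Gaussian law, the coordinates of $Qs$ are independent standard normal variables. Each of them lies within $1/144$ of a prescribed value with probability at most $1/144$. A union bound over the memory values and the sets of $M/2$ indices shows that at least half of the indices are good with probability at most
\[
2^B\cdot2^M\cdot2.1^M\cdot144^{-M/2}\leq\Big(\frac{2^{3/2}\cdot2.1}{12}\Big)^M\leq2^{-M}\leq\frac14.
\]
For an independent uniform index $i$, the probability that $i$ is not good is therefore at least $3/8$. This holds for every seed. By Fubini's theorem, some pair $(s,i)$ fails with probability at least $3/8$ over the seed.

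(b) Let $W\subset\mathbb R^M$ consist of the vectors of values at $1,\dots,M$ of polynomials of degree at most $M/2$. It has dimension $M/2+1$, and each nonzero element has at least $M/2$ nonzero coordinates. By compactness, there is $\lambda>0$ such that each unit vector $w\in W$ has at least $M/2$ coordinates of modulus at least $\lambda$. Let $s(w)$ be obtained by clipping the coordinates of $w/\lambda$ to $[-1,1]$. This map is odd and continuous, and $\|s(w)\|^2\geq M/2$.

The Borsuk--Ulam theorem states that a continuous map from a sphere of dimension at least $B$ into $\mathbb R^B$ identifies a pair of antipodal points. The unit sphere of $W$ has dimension $M/2\geq B$, so $\mathsf m(s)=\mathsf m(-s)$ for some $s=s(w)$. Since $Q$ is orthogonal, $|(Qs)_i|\geq1/\sqrt2$ for some $i$. The experiments $(j,s,i)$ and $(j,-s,i)$ produce the same later estimates, while their values of $\theta_2$ differ by at least $\sqrt2\rho_j$. In one of them, the ultimate error is at least $\rho_j/\sqrt2$.
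\end{proof}

To compare the two bounds, fix $\mu$ and an admissible $R$. For large $B$, take the largest power of two $N$ for which \eqref{eq:memory} is at most $B$. Then $N$ is of order $B/\log^2B$, and Theorem~\ref{thm:main} in setting (D) gives
\[
\limsup_{t\to\infty}\big(\|\tilde\theta(t)\|+\|\tilde x(t)\|\big)\leq c_\mu\Big(\delta+B^{-r-1/2}(\log B)^{2r+3/2}\Big),
\]
where $c_\mu$ also depends on $\mu$. For $\delta=0$, this matches \eqref{eq:lower} up to logarithmic factors. The worst-case memory for accuracy $\varepsilon$ is thus $\varepsilon^{-2/(2r+1)+o(1)}$ bits, with or without randomization.

In particular, no estimator covered by Theorem~\ref{thm:lower} can replace ultimate boundedness by exact convergence on the whole class. A finite delay line of raw data does not help, because the data vanish on $[3,T-1)$ and $T$ is arbitrary. The lower bound concerns the worst case, and exact convergence remains possible for structured systems such as those in \cite{Ortega}.

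\section{Conclusion}\label{sec:conclusion}
A history stack observer was developed for $C^r$ affine systems with bounded Jacobians, bounded data, and a uniformly contracting state observer. For data that are informative with a known margin, its ultimate bound decreases with the stack size at fixed observer gains, down to a multiple of the disturbance level. The exponent $r+1/2$ of this decrease is optimal over the class.

Three questions remain open. The upper and lower bounds differ by a power of $\log B$. The factor $R^{-2p}$ in the memory grows quickly with the number of parameters and has not been optimized. Finally, the update \eqref{eq:update} is a global minimization and the deterministic records use large codebooks, so an efficient implementation with the same guarantees is still needed.

\end{document}
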